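\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bI}{\mathbf I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bM}{\mathbf M}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\Pe}{P_{\mathsf e}}
\newcommand{\Csel}{C^{\mathsf{sel}}}
\newcommand{\Crnd}{C^{\mathsf{rnd}}}
\newcommand{\Cpw}{C^{\mathsf{pw}}}
\newcommand{\blb}{b_{\mathsf{lb}}}
\newcommand{\bub}{b_{\mathsf{ub}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Capacity of Remote Subspace Classification:\\
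A Correction With Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In remote classification, a server labels a sample from $N$ features, where
$N$ is proportional to the channel rate. Lan, Du, Popovski, and Huang model
each class as a $K$-dimensional subspace observed in Gaussian noise at a fixed
signal-to-noise ratio (SNR). Their main theorem states that the classification
capacity, the largest number of classes meeting a fixed error target, grows
exponentially with $N$, and that its logarithm scales as $\frac12NK\log K$. The
theorem admits no proof as stated, because its lower bound and its scaling law
are false: for fixed $K$, the capacity is bounded in $N$. A short elementary
argument gives a replacement. At fixed SNR $\sigma^2$ and fixed error target,
the natural logarithm of the capacity is asymptotic to
$\frac N2\ln(1+\sigma^2K/N)-\frac K2\ln(1+\sigma^2)$ when both $K$ and $N-K$
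tend to infinity, whether the classes are selected or drawn isotropically. We
then show that the original formulas describe a different quantity, in which the
error target applies to each pair of classes separately. For that quantity we
prove the upper bound when its base is at least one, the lower bound under an
explicit high-SNR condition, and the scaling law when $K$ and $N/K$ tend to
infinity. The original constants are retained, and no packing theorem is
quoted.
\end{abstract}

\section{Introduction}

A device that offloads a recognition task must describe its sample over a link
of finite rate. A faster link carries more features, and one would like to know
how many more classes the server can then tell apart. Lan, Du, Popovski, and
Huang \cite{Lan} posed this question for a Gaussian subspace model. Their main
result, \cite[Theorem~1]{Lan}, answers that the number is exponential in the
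rate.\footnote{All statements and numbering attributed to \cite{Lan} are those
of the arXiv version of July 2020. We have not checked the theorem statements
in the journal version.} Its derivation combines an exact integral for the
pairwise error probability \cite{HM} with asymptotic packing bounds on the
Grassmann manifold \cite{BN}.

We do not give a simpler proof of that theorem, since the theorem is false. The
obstruction is easy to see. With unit noise variance and data SNR $\sigma^2$,
every $K$-dimensional class has relative entropy
$\frac K2[\sigma^2-\ln(1+\sigma^2)]$ with respect to pure noise, however many
features are sent. This bounds the mutual information between label and sample.
By Fano's inequality, $L$ classes can be told apart with error probability at
most $\epsilon$ only if
\begin{equation}\label{eq:fano}
(1-\epsilon)\ln L\le \tfrac K2\left[\sigma^2-\ln(1+\sigma^2)\right]+\ln2 .
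\end{equation}
The rate does not appear. This paper determines what is true instead, and gives
simple proofs of the original formulas in a setting where they hold.

\subsection{Classification, Coding, and Packing}

The closest earlier work is that of Nokleby, Rodrigues, and Calderbank
\cite{NRC}, who treated subspace classification as noncoherent communication.
For Gaussian basis matrices, with $K$ proportional to the number of features,
they bounded the exponent of the number of classes using the Fano and
Bhattacharyya inequalities. Inequality \eqref{eq:fano} is an instance of their
converse method. Recently, Liu \cite[Theorem~6]{Liu} used random subspaces and
nearest-subspace decoding to obtain an order-wise achievability bound for a
single Gaussian sample at high SNR.

Our analysis uses the threshold bounds of Shannon \cite{Shannon} and Wolfowitz
\cite{Wolf}; see also \cite{PPV}. We apply them to the \emph{direction} of the
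sample, which has the angular central Gaussian law \cite{Tyler}. Both bounds
then depend on one beta random variable. Angle-based decoding and beta
variables appear earlier in the finite-blocklength analysis of \cite{YDKP}.

For the packing problem we use the standard volume and Gilbert--Varshamov
arguments. The latter requires the measure of a neighborhood on the
Grassmannian. This was estimated asymptotically in \cite{BN} and, for the
chordal product in the complex case, computed from moments in \cite{AV}. We
bound it by one Gaussian integral, which is the normalization of Chikuse's
matrix angular Gaussian density \cite{Chikuse}. None of these tools is new. Our
contribution is the correction of \cite{Lan}, which we have not seen elsewhere,
and the short route to the statements below.

\subsection{Contributions and Organization}

The data SNR and the error target are fixed in all asymptotic statements.
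\begin{itemize}
\item \textbf{Corrected capacity law:} Theorem~\ref{thm:main} gives two-sided
bounds for all $N>K$, whose logarithms agree to first order as
$\min\{K,N-K\}\to\infty$. It disproves the lower bound and the scaling law of
\cite[Theorem~1]{Lan}. It also proves the upper bound of that theorem whenever
its base exceeds one.
\item \textbf{Exact high-rate capacity:} For fixed $K$ and large $N$, the
capacity is a constant attained by orthogonal classes
(Proposition~\ref{prop:sat}). This supplement uses the Gaussian correlation
inequality. No theorem or corollary depends on it.
\item \textbf{Original formulas under a pairwise constraint:} If only
two-class errors are constrained, all three original formulas hold under
explicit conditions (Corollary~\ref{cor:pw}). The upper bound needs a base of
at least one, the lower bound is proved at high SNR, and the scaling law is
proved for $N/K\to\infty$.
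\end{itemize}
\emph{Organization}: Section~\ref{sec:model} fixes the model and restates the
claims. Section~\ref{sec:cap} treats the classification capacity and
Section~\ref{sec:pw} its pairwise variant. Section~\ref{sec:end} concludes, and
the proofs are collected in the Appendix.

\section{Models and Metrics}\label{sec:model}

\subsection{Classification and Communication Models}

We keep the model of \cite{Lan}. A link of rate $R$ delivers $N=\beta R$
features, where $\beta>0$ is a constant. Throughout, $N>K\ge1$ are integers; for
$N=K$ all classes would coincide. A class is a matrix
$\bU\in\mathbb R^{N\times K}$ with $\bU^T\bU=\bI_K$. It generates the feature
vector
\begin{equation}
\bx=\bU\mathbf s+\mathbf w,\qquad
\mathbf s\sim\mathcal N(0,\sigma^2\bI_K),\quad
\mathbf w\sim\mathcal N(0,\bI_N),
\end{equation}
where $\mathbf s$ and $\mathbf w$ are independent and $\sigma^2>0$ is the data
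SNR. Thus $\bx$ has the centered Gaussian density $p_{\bU}$ with covariance
$\bSig_{\bU}=\bI+\sigma^2\bU\bU^T$, and
\begin{equation}\label{eq:cov}
\det\bSig_{\bU}=(1+\sigma^2)^K,\qquad
\bSig_{\bU}^{-1}=\bI-\frac{\sigma^2}{1+\sigma^2}\bU\bU^T .
\end{equation}
For equally likely classes $\mathcal U_L=(\bU_1,\dots,\bU_L)$, the
\emph{maximum-likelihood} (ML) classifier returns the first index that
maximizes $\|\bU_i^T\bx\|$. Its error probability, the smallest among all
classifiers, is
\begin{equation}\label{eq:pe}
\Pe(\mathcal U_L)=1-\frac1L\int\max_i p_{\bU_i}(\bx)\,d\bx .
\end{equation}

\subsection{Performance Metrics}

For $\epsilon\in(0,1)$, the capacities with class selection and with random
classes are
\begin{align}
\Csel&=\sup\{L:\ \Pe(\mathcal U_L)\le\epsilon\text{ for some }\mathcal U_L\},\\
\Crnd&=\sup\{L:\ \E[\Pe(\mathcal U_L)]\le\epsilon\},
\end{align}
where the expectation is over independent isotropic (uniformly distributed)
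classes. Clearly $1\le\Crnd\le\Csel$. As in \cite[Assumption~1]{Lan}, any
subspaces may be selected. Our upper bounds therefore also hold for every
restricted class library.

\subsection{The Claimed Capacity Law}

For $\epsilon<1/3$, put
\begin{equation}
g=\frac{\sigma^4}{4(1+\sigma^2)},\qquad
\blb=\frac{K\ln(1+g)}{\ln\frac{1+g}{2\epsilon}},\qquad
\bub=\frac{16Kg}{1-3\epsilon}.
\end{equation}
After collecting the constants, \cite[Theorem~1]{Lan} makes three claims about
$C=\Csel$:
\begin{align}
C&\gtrsim \blb^{NK/2}, && R\to\infty,\tag{C1}\label{C1}\\
C&\lesssim \bub^{NK/2}, && R\to\infty,\tag{C2}\label{C2}\\
\frac{\log_2C}{RK\log_2K}&\to\frac\beta2, && R,K\to\infty.\tag{C3}\label{C3}
\end{align}
The signs $\lesssim$ and $\gtrsim$ can be read weakly, as comparisons of
exponential growth rates in $N$, or strongly, as inequalities for all large
$N$. Our refutations hold under the weak reading and our positive results under
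the strong one.

Since $C\ge1$, claim \eqref{C2} cannot hold if $\bub<1$, and claim \eqref{C1}
has content only if $\blb>1$. The latter condition is
$2\epsilon(1+g)^{K-1}>1$. It is met for all large $K$, and for every $K\ge2$ at
high SNR.

\section{Classification Capacity with Selected and Random Classes}
\label{sec:cap}

We first bound the error probability, and then invert the bounds to obtain the
capacity.

\subsection{Classification Error Probability}

The ML decision depends on $\bx$ only through $\bz=\bx/\|\bx\|$. Let $\mu$ be
the uniform probability measure on the unit sphere, let
$W\sim\mathrm{Beta}(\frac K2,\frac{N-K}2)$, and define
\begin{equation}\label{eq:J}
J(w)=\frac N2\ln(1+\sigma^2w)-\frac K2\ln(1+\sigma^2),\qquad
D=J\!\left(\frac KN\right),\qquad m=\frac{K(N-K)}N .
\end{equation}

\begin{lemma}[Distribution of the Feature Direction]\label{lem:dir}
Under class $\bU$, the density of $\bz$ with respect to $\mu$ is
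\begin{equation}\label{eq:f}
f_{\bU}(\bz)=(1+\sigma^2)^{-K/2}
\left(1-\frac{\sigma^2}{1+\sigma^2}\|\bU^T\bz\|^2\right)^{-N/2},
\end{equation}
and $\ln f_{\bU}(\bz)$ is distributed as $J(W)$. Moreover,
$\E[(J(W)-D)^2]\le\sigma^4m/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dir}.\end{proof}

The distribution of $J(W)$ does not depend on the class. It controls the error
probability from both sides.

\begin{lemma}[Classification Error Probability]\label{lem:pe}
For every real $t$ and every $L\ge1$,
\begin{align}
\Pe(\mathcal U_L)&\ge\Pr(J(W)\le t)-e^t/L
&&\text{for arbitrary classes},\label{eq:conv}\\
\E[\Pe(\mathcal U_L)]&\le\Pr(J(W)\le t)+(L-1)e^{-t}
&&\text{for independent isotropic classes}.\label{eq:ach}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:pe}.\end{proof}

\subsection{$\epsilon$-Classification Capacity}

Chebyshev's inequality turns the two lemmas into the main result.

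\begin{theorem}[$\epsilon$-Classification Capacity]\label{thm:main}
For all $N>K\ge1$, $\sigma^2>0$, and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:main}
D-\sigma^2\sqrt{\frac m\epsilon}-\ln\frac2\epsilon
\ \le\ \ln\Crnd\ \le\ \ln\Csel\ \le\
D+\sigma^2\sqrt{\frac m{1-\epsilon}}+\ln\frac2{1-\epsilon}.
\end{equation}
In particular, for fixed $\sigma^2$ and $\epsilon$, both $(\ln\Csel)/D$ and
$(\ln\Crnd)/D$ tend to $1$ as $\min\{K,N-K\}\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Using $N\ln(1+\sigma^2K/N)\le\sigma^2K$ and $m\le K$ in \eqref{eq:main} gives
\begin{equation}\label{eq:free}
\ln\Csel\le\frac K2\left[\sigma^2-\ln(1+\sigma^2)\right]
+\sigma^2\sqrt{\frac K{1-\epsilon}}+\ln\frac2{1-\epsilon}.
\end{equation}
The right side is $O(K)$ and does not involve $N$. The next statement follows
at once.

\begin{corollary}[Status of the Claimed Law]\label{cor:status}
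Fix $\sigma^2>0$ and $\epsilon\in(0,1/3)$, and take $C=\Csel$.
\begin{enumerate}
\item[(a)] Claim \eqref{C1} is false whenever $\blb>1$, because
$N^{-1}\ln\Csel\to0$ for every fixed $K$.
\item[(b)] Claim \eqref{C2} is true whenever $\bub>1$, because its right side
tends to infinity.
\item[(c)] Claim \eqref{C3} is false. The ratio tends to $0$, however $R$ and
$K$ tend to infinity.
\end{enumerate}
\end{corollary}

\begin{remark}[Source of the Discrepancy]\label{rem:gap}
The lower bound in \cite[Appendix~B]{Lan} is extracted from the equation
\[
KL^{-2/(NK)}\ln(1+g)=\ln\frac{L(1+g)}{2\epsilon}.
\]
For $L\ge1$ the left side is at most $K\ln(1+g)$, so the solution stays bounded
as $N$ grows. The claimed value $L=\blb^{NK/2}$ solves the equation obtained by
deleting $L$ on the right. That factor comes from the union bound over
competing classes. Without it, the equation constrains only the error between
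two classes.
\end{remark}

\begin{remark}[Random Classes and Fading]
The bound \eqref{eq:free} also applies to $\Crnd$. It applies to the ergodic and
outage capacities of \cite{Lan} as well, since these are averages or values of
the same capacities over rates. For fixed $K$, $\sigma^2$, and $\epsilon$, none
of them grows without bound in the rate. In particular, the linear lower bound
of \cite[Theorem~2]{Lan} fails too.
\end{remark}

\subsection{Capacity at High Communication Rates}

For fixed $K$, the level at which the capacity saturates can be found exactly.
Let $X_1,X_2,\dots$ be independent $\chi^2_K$ variables. The error probability
of $L$ mutually orthogonal classes is
\begin{equation}
P_\perp(L)=\Pr\Big((1+\sigma^2)X_1<\max_{2\le j\le L}X_j\Big),
\qquad P_\perp(1)=0.
\end{equation}
It increases to $1$, so $C_\infty=\max\{L:P_\perp(L)\le\epsilon\}$ is finite.

\begin{proposition}[Saturation Level]\label{prop:sat}
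Any $L$ classes satisfy $\Pe(\mathcal U_L)\ge P_\perp(L)$. Hence
$\Csel\le C_\infty$, with equality whenever $N\ge KC_\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sat}.\end{proof}

The optimality of orthogonal signals for noncoherent detection is an old
question \cite{SW}. Our proof follows the known reduction of signal design to a
comparison of Gaussian maxima, used with \v{S}id\'ak's inequality in \cite{BKT}
and for the simplex problem in \cite{Mulgund}.

\begin{remark}[A Numerical Counterexample]
For $K=2$ the variables $X_j/2$ are standard exponentials, and a beta integral
gives
\[
1-P_\perp(L)=\E\Big[\big(1-e^{-(1+\sigma^2)X_1/2}\big)^{L-1}\Big]
=\prod_{j=1}^{L-1}\Big(1+\frac1{j(1+\sigma^2)}\Big)^{-1}.
\]
Take $\sigma^2=24$ and $\epsilon=0.1$. Then $P_\perp(8)\approx0.097$ and
$P_\perp(9)\approx0.102$, so $\Csel=8$ for every $N\ge16$. Here
$\blb\approx1.0857$, and the right side of \eqref{C1} exceeds $10^7$ at
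$N=200$.
\end{remark}

\section{Classification Capacity with a Pairwise Constraint}\label{sec:pw}

Remark~\ref{rem:gap} suggests which quantity the original formulas describe.
For $\epsilon\in(0,1/2)$, define the \emph{pairwise capacity}
\begin{equation}
\Cpw=\sup\{L:\ \text{some }\mathcal U_L\text{ has }
\Pe(\bU_i,\bU_j)\le\epsilon\text{ for all }i\ne j\},
\end{equation}
where $\Pe(\bU_i,\bU_j)$ is \eqref{eq:pe} for those two classes alone. This
metric suits a server that is told two candidate labels and must choose between
them.

\subsection{Pairwise Error Probability and Class Separation}

The principal angles $\theta_1,\dots,\theta_K$ between classes $\bU$ and $\bV$
have as cosines the singular values of $\bU^T\bV$. Put
\begin{equation}
s_k=\sin^2\theta_k,\qquad d=\Big(\sum_ks_k\Big)^{1/2},\qquad
A=\prod_k(1+gs_k)^{-1/2}.
\end{equation}
The next lemma is the Bhattacharyya bound \cite{Kailath} for this model. The
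complex-valued counterpart of its upper bound appears in \cite{HM}.

\begin{lemma}[Pairwise Error Bounds]\label{lem:pair}
We have $\frac12(1-\sqrt g\,d)\le\Pe(\bU,\bV)\le\frac12A$ and
$d\le\min\{\sqrt K,\|\bU-\bV\|_F\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

The following identity takes the place of a volume estimate on the
Grassmannian.

\begin{lemma}[Moment of the Class Separation]\label{lem:mom}
For fixed $\bU$, isotropic $\bV$, and $h\ge0$,
\begin{equation}
\E\prod_{k=1}^K(1+hs_k)^{-N/2}=(1+h)^{-K(N-K)/2}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mom}.\end{proof}

\subsection{Packing Bounds on the Pairwise Capacity}

\begin{theorem}[Pairwise Capacity]\label{thm:pw}
Let $N>K\ge1$, $\epsilon\in(0,1/2)$, and $\eta=[(2\epsilon)^{-2/K}-1]/g$. For
every $h\ge g$,
\begin{equation}\label{eq:pw}
\frac{(1+h)^{K(N-K)/2}}{(1+h\eta)^{NK/2}}\ \le\ \Cpw\ \le\
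\max\left\{1,\left(\frac{9Kg}{(1-2\epsilon)^2}\right)^{NK/2}\right\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:pw}.\end{proof}

\begin{corollary}[The Claimed Law for the Pairwise Capacity]\label{cor:pw}
Fix $\sigma^2>0$ and $\epsilon\in(0,1/3)$, and take $C=\Cpw$.
\begin{enumerate}
\item[(a)] If $2\epsilon(1+g)>1$, or if $\blb\eta<1$, then
$\Cpw\ge\blb^{NK/2}$ for fixed $K$ and all large $N$. This is \eqref{C1}.
\item[(b)] For all $N>K$, $\Cpw\le\max\{1,\bub^{NK/2}\}$. This gives \eqref{C2}
whenever $\bub\ge1$.
\item[(c)] The limit \eqref{C3} holds as $K\to\infty$ with $N/K\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Part (b) also settles the borderline case $\bub=1$ of
Corollary~\ref{cor:status}. There $\Cpw=1$, which forces $\Csel=1$. Indeed, if
$L\ge2$ classes had $\Pe\le\epsilon$, the two with the smallest conditional
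errors would form a pair with error at most $\epsilon$. Thus \eqref{C2} holds
for $\Csel$ exactly when $\bub\ge1$.

\begin{remark}[Need for the Extra Conditions]
The derivation of \eqref{C1} in \cite{Lan} also assumes a high SNR, and some
condition is needed in (a). For $K=4$, $\sigma^2=18$, and $\epsilon=0.005$, we
have $\blb>1$, but
$P_\perp(2)=\Pr(\mathrm{Beta}(2,2)<1/20)=0.00725>\epsilon$. So $\Cpw=1$ for all
$N$, by Proposition~\ref{prop:sat}. Some condition is also needed in (c). If
$N=K+1$, the classes are hyperplanes, and $d$ is at most the distance between
their unit normals. The volume argument of Appendix~\ref{app:pw}, applied to
the normals, then gives $\ln\Cpw=O(N)$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

At fixed $K$ and a sufficiently high fixed SNR, exponentially many subspaces
can be made distinguishable in pairs. Only a bounded number can be
distinguished all at once from one sample, because extra features add no signal
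energy. The formulas of \cite[Theorem~1]{Lan} belong to the first problem,
under the conditions of Corollary~\ref{cor:pw}. For the second,
Theorem~\ref{thm:main} replaces \eqref{C3} by
\[
\frac{\ln\Csel}{K}\to\frac{\sigma^2-\ln(1+\sigma^2)}2,\qquad
K\to\infty,\quad N/K\to\infty,
\]
and isotropic random classes attain the same limit. These conclusions concern
the Gaussian subspace model at fixed data SNR. They do not address the
experiments on real data in \cite{Lan}.

\appendix

\subsection{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

For $a>0$, the integral $\int_0^\infty r^{N-1}e^{-ar^2/2}dr$ is proportional to
$a^{-N/2}$. By polar coordinates, the direction of an $\mathcal N(0,\bSig)$
vector therefore has $\mu$-density
$c_N(\det\bSig)^{-1/2}(\bz^T\bSig^{-1}\bz)^{-N/2}$, where $c_N$ depends only on
$N$. The case $\bSig=\bI$ shows that $c_N=1$. Now \eqref{eq:cov} gives
\eqref{eq:f}.

Write $\bx=\bSig_{\bU}^{1/2}\bxi$ with $\bxi\sim\mathcal N(0,\bI_N)$. Then
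\[
\frac1{\bz^T\bSig_{\bU}^{-1}\bz}=\frac{\|\bx\|^2}{\|\bxi\|^2}
=1+\sigma^2\frac{\|\bU^T\bxi\|^2}{\|\bxi\|^2}.
\]
The last fraction has the law of $W$, so $\ln f_{\bU}(\bz)$ has the law of
$J(W)$. Finally, $\E W=K/N$ and
\[
\operatorname{Var}W=\frac{2K(N-K)}{N^2(N+2)}\le\frac{2m}{N^2}.
\]
Since $0\le J'\le N\sigma^2/2$ on $[0,1]$, we get
$\E[(J(W)-D)^2]\le(N\sigma^2/2)^2\operatorname{Var}W\le\sigma^4m/2$.

\subsection{Proof of Lemma~\ref{lem:pe}}\label{app:pe}

Write $f_i=f_{\bU_i}$. By \eqref{eq:f}, the ML classifier maximizes $f_i(\bz)$.
Its decision regions $\mathcal R_i$ partition the sphere. Splitting
$\mathcal R_i$ according to whether $f_i>e^t$ gives
\[
1-\Pe=\frac1L\sum_i\int_{\mathcal R_i}f_i\,d\mu
\le\Pr(J(W)>t)+\frac{e^t}L\sum_i\mu(\mathcal R_i),
\]
which is \eqref{eq:conv}.

Now let the classes be independent and isotropic, and let $i$ be the true
label. An error requires that $f_i(\bz)\le e^t$, or that $f_j(\bz)>e^t$ for
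some $j\ne i$. The first event has probability $\Pr(J(W)\le t)$. For a fixed
unit vector $\mathbf v$, isotropy makes $\E f_j(\mathbf v)$ independent of
$\mathbf v$, and integration over $\mu$ shows that it equals $1$. Since $\bU_j$
is independent of $\bz$ for $j\ne i$, Markov's inequality gives
$\Pr(f_j(\bz)>e^t)\le e^{-t}$. The union bound yields \eqref{eq:ach}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:dir} and Chebyshev's inequality, for every $p>0$,
\[
\Pr\big(|J(W)-D|\ge\sigma^2\sqrt{m/p}\,\big)\le p/2 .
\]
For the upper bound, take $t=D+\sigma^2\sqrt{m/(1-\epsilon)}$. If
$\Pe(\mathcal U_L)\le\epsilon$, then \eqref{eq:conv} gives
$\epsilon\ge(1+\epsilon)/2-e^t/L$, that is, $L\le2e^t/(1-\epsilon)$.

For the lower bound, take $t=D-\sigma^2\sqrt{m/\epsilon}$ and
$L=\lfloor\epsilon e^t/2\rfloor+1$. Each term in \eqref{eq:ach} is at most
$\epsilon/2$, so $\Crnd\ge L\ge\epsilon e^t/2$. This proves \eqref{eq:main}.

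For the limit, put $c=\sigma^4/(1+\sigma^2)^2$. The function
$\ln(1+\sigma^2w)-w\ln(1+\sigma^2)-\frac c2w(1-w)$ is concave on $[0,1]$ and
vanishes at both ends, so it is nonnegative. At $w=K/N$ this says
$D\ge cm/4$. The error terms in \eqref{eq:main} are $O(\sqrt m+1)$, and
$m\ge\frac12\min\{K,N-K\}\to\infty$. Hence they are $o(D)$.

\subsection{Proof of Proposition~\ref{prop:sat}}\label{app:sat}

Royen's Gaussian correlation inequality \cite{Royen,LM} states that
$\gamma(E\cap F)\ge\gamma(E)\gamma(F)$ for every centered Gaussian measure
$\gamma$ on $\mathbb R^N$ and all closed, convex, origin-symmetric sets $E,F$.
Let $\bxi\sim\mathcal N(0,\bI_N)$ and $Z=\max_i\|\bU_i^T\bxi\|^2$. Applying the
inequality repeatedly to the sets $\{\bx:\|\bU_i^T\bx\|^2\le r\}$ gives
\[
\Pr(Z\le r)\ge\Pr(X_1\le r)^L=\Pr\Big(\max_{i\le L}X_i\le r\Big),\qquad r\ge0.
\]
By \eqref{eq:cov}, the ratio of $p_{\bU}$ to the standard Gaussian density is
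$\psi(\|\bU^T\bx\|^2)$, where
$\psi(r)=(1+\sigma^2)^{-K/2}\exp\frac{\sigma^2r}{2(1+\sigma^2)}$ is increasing.
Thus \eqref{eq:pe} yields
\[
1-\Pe(\mathcal U_L)=\frac1L\E\psi(Z)
\le\frac1L\E\psi\Big(\max_{i\le L}X_i\Big).
\]
The right side does not depend on $N$. Equality holds for mutually orthogonal
classes, so it equals $1-P_\perp(L)$. Such classes exist when $N\ge KL$.

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Let $\mathbf Y=[\bU\ \bV]$. Then
$\frac12(\bSig_{\bU}+\bSig_{\bV})=\bI+\frac{\sigma^2}2\mathbf Y\mathbf Y^T$,
and $\mathbf Y^T\mathbf Y$ has eigenvalues $1\pm\cos\theta_k$. Hence
\[
\det\frac{\bSig_{\bU}+\bSig_{\bV}}2
=\prod_k\Big[\Big(1+\frac{\sigma^2}2\Big)^2-\frac{\sigma^4}4\cos^2\theta_k\Big]
=(1+\sigma^2)^K\prod_k(1+gs_k).
\]
Gaussian integration then gives
\[
\int\sqrt{p_{\bU}p_{\bV}}
=\frac{(\det\bSig_{\bU}\det\bSig_{\bV})^{1/4}}
{\big(\det\frac12(\bSig_{\bU}+\bSig_{\bV})\big)^{1/2}}=A .
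\]
By \eqref{eq:pe}, $\Pe=\frac12\int\min\{p_{\bU},p_{\bV}\}\le A/2$. Factoring
$p_{\bU}-p_{\bV}$ as a difference of squares and using the Cauchy--Schwarz
inequality,
\[
1-2\Pe=\tfrac12\int|p_{\bU}-p_{\bV}|
\le\tfrac12\sqrt{(2-2A)(2+2A)}=\sqrt{1-A^2}\le\sqrt g\,d,
\]
because $A^2\ge e^{-gd^2}\ge1-gd^2$. Finally, $d^2\le K$, and
$d^2=K-\|\bU^T\bV\|_F^2=\|(\bI-\bU\bU^T)(\bV-\bU)\|_F^2\le\|\bV-\bU\|_F^2$.

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

Let $\bG$ be an $N\times K$ matrix of independent standard Gaussians. Write
$\bG=\bV\bS^{1/2}$ with $\bS=\bG^T\bG$. Multiplying $\bG$ on the left by an
independent uniform orthogonal matrix preserves its law, fixes $\bS$, and
randomizes $\bV$. So $\bV$ is isotropic and independent of $\bS$. With
$\bPi=\bI-\bU\bU^T$, we evaluate
\[
\E\exp\big(-\tfrac h2\tr(\bG^T\bPi\bG)\big)
\]
in two ways. First, the trace is a $\chi^2_{K(N-K)}$ variable, so the
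expectation is $(1+h)^{-K(N-K)/2}$. Second, the trace equals $\tr(\bM\bS)$,
where $\bM=\bV^T\bPi\bV$ has eigenvalues $s_k$ and is independent of $\bS$. The
matrix $\bS$ is the sum of the outer products of the $N$ independent rows of
$\bG$. For any fixed $\bM\succeq0$, therefore,
$\E\exp(-\frac h2\tr(\bM\bS))=\det(\bI+h\bM)^{-N/2}$. Averaging over $\bV$ gives
the identity.

\subsection{Proof of Theorem~\ref{thm:pw}}\label{app:pw}

We begin with the upper bound. Suppose that $L\ge2$ classes meet the pairwise
constraint, and put $\delta=(1-2\epsilon)/\sqrt g$. By Lemma~\ref{lem:pair},
$\delta\le\sqrt K$ and $\|\bU_i-\bU_j\|_F\ge\delta$ for $i\ne j$. The open balls
of radius $\delta/2$ around the $\bU_i$ in $\mathbb R^{NK}$ are disjoint. They
lie in the ball of radius $\sqrt K+\delta/2\le3\sqrt K/2$ around the origin.
Comparing volumes gives $L\le(3\sqrt K/\delta)^{NK}$.

For the lower bound, take a family of the largest size $L=\Cpw$. Every class
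$\bV$ has $\Pe(\bU_i,\bV)>\epsilon$ for some $i$, since otherwise it could be
added. For that $i$, Lemma~\ref{lem:pair} gives $A>2\epsilon$. Put
$\lambda=g/h\in(0,1]$, so that $1+gs_k=\lambda(1+hs_k)+1-\lambda$. By concavity
of the geometric mean,
\[
\lambda\prod_k(1+hs_k)^{1/K}+1-\lambda\le\prod_k(1+gs_k)^{1/K}
=A^{-2/K}<1+g\eta .
\]
Thus $\prod_k(1+hs_k)^{-N/2}>(1+h\eta)^{-NK/2}$. For each fixed $i$ and
isotropic $\bV$, Lemma~\ref{lem:mom} and Markov's inequality bound the
probability of this event by $(1+h\eta)^{NK/2}(1+h)^{-K(N-K)/2}$. The $L$ events
cover all $\bV$, so $L$ times this bound is at least $1$.

\subsection{Proof of Corollary~\ref{cor:pw}}\label{app:cor}

Put $a=\ln\frac1{2\epsilon}>0$ and $\ell=\ln(1+g)$. Then
$\blb=K\ell/(a+\ell)$ and $\eta=(e^{2a/K}-1)/(e^\ell-1)$.

(a) Suppose that $\blb\eta<1$. Since $(1+h)/(1+h\eta)\to1/\eta$ as
$h\to\infty$, we can fix $h\ge g$ for which this ratio exceeds $\blb$. By
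\eqref{eq:pw}, for all large $N$,
\[
\Cpw\ge(1+h)^{-K^2/2}\Big(\frac{1+h}{1+h\eta}\Big)^{NK/2}\ge\blb^{NK/2}.
\]
Suppose instead that $2\epsilon(1+g)>1$, that is, $a<\ell$. If $K=1$, then
$\blb<1$ and there is nothing to prove. If $K\ge2$, then $2a/K<\ell$, and
convexity of the exponential gives $\eta\le2a/(K\ell)$. Hence
$\blb\eta\le2a/(a+\ell)<1$, and the first case applies.

(b) The quadratic
$16(1-2\epsilon)^2-9(1-3\epsilon)=64\epsilon^2-37\epsilon+7$ has negative
discriminant and is therefore positive. So $9Kg/(1-2\epsilon)^2<\bub$, and
\eqref{eq:pw} gives the claim.

(c) Take $h=gK$. By convexity, $1+h\eta=1+K(e^{2a/K}-1)\le e^{2a}$. Then
\eqref{eq:pw} gives
\[
\frac{K(N-K)}2\ln(1+gK)-aNK\le\ln\Cpw\le\frac{NK}2\big(\ln K+O(1)\big).
\]
After division by $RK\ln K=NK(\ln K)/\beta$, both sides tend to $\beta/2$ as
$K\to\infty$ and $N/K\to\infty$.

\end{document}
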